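\documentclass[11pt,a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{model}{Model}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\B}{\mathcal B}

\begin{document}

\title{Sharp thresholds for the global stability of Cournot oligopoly games with unit-elastic demand and convex costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Cournot games in discrete time with price $1/Q$. Li and Su showed that, under quadratic costs, nine duopoly models have a locally stable equilibrium for all parameter values. We prove global stability for any number of firms and determine exactly how convex the costs must be. Let $n\ge2$ firms have costs $c_iq^\beta$ with $\beta>1$. They may mix rational, boundedly rational, adaptive and local monopolistic approximation rules, move asynchronously, and use delayed information. The equilibrium is globally asymptotically stable on the positive orthant, for all $c_i>0$ and all such dynamics, if and only if
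\[
\beta\ge\max\{\sqrt2,\;2-4/n\}.
\]
Sufficiency only needs each marginal cost to have elasticity at least $\beta-1$. For identical costs the exact condition is $\beta\ge2-4/n$. Taken one at a time, eight of the nine duopoly models have the exact threshold $\sqrt2$, and the ninth is globally stable for every $\beta>1$.
\end{abstract}

\section{Models}

Suppose that $n\ge2$ firms sell the same good at the price $1/Q$, where $Q=q_1+\dots+q_n$ and $q_i>0$ is the output of firm $i$. The cost $C_i$ is continuous on $[0,\infty)$ and has a positive continuous derivative $m_i$ on $(0,\infty)$. For $\gamma>0$, we measure convexity by the condition
\begin{equation}\tag{$\mathrm C_\gamma$}\label{eq:C}
m_i(q)/q^\gamma\ \text{ is nondecreasing in $q$, for every $i$.}
\end{equation}
It is assumed throughout for some $\gamma>0$, so that $m_i$ increases strictly from $0$ to $\infty$. The condition becomes weaker as $\gamma$ decreases. The costs $c_iq^{\beta_i}$ satisfy it when all $\beta_i\ge1+\gamma$, and quadratic costs correspond to $\gamma=1$.

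A firm that produces $x$ while its rivals supply $y>0$ has the marginal revenue
\[
M(x,y)=\frac{y}{(x+y)^2}.
\]
Its \emph{best response} $R_i(y)$ is the unique positive root $x$ of $M(x,y)=m_i(x)$.

We use the four kinds of players considered in \cite{LiSu}. A \emph{rational} player (R) applies $R_i$ to what its rivals produce in the same period. A \emph{boundedly rational} player (B) applies $R_i$ to what they produced one period earlier. An \emph{adaptive} player (A) moves only a fraction $K_i\in(0,1)$ of the way from its own output to the latter response.

A \emph{local monopolistic approximation} player (L, or LMA) \cite{BNS} replaces the price function by its tangent at the last total $q+y$, where $q$ is its own last output. Its perceived marginal revenue at $x$ is
\[
\Phi(x;q,y)=\frac{y+2q-2x}{(q+y)^2},
\]
and it produces the unique positive root $x=S_i(q,y)$ of $\Phi(x;q,y)=m_i(x)$.

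The maps $R_i$ and $S_i$ are continuous. The sign of $R_i(y)-x$ is that of $M(x,y)-m_i(x)$, and the sign of $S_i(q,y)-x$ is that of $\Phi(x;q,y)-m_i(x)$. We shall also use
\begin{equation}\label{eq:Phi}
\Phi(x;x,y)=M(x,y),\qquad
\frac{\partial\Phi}{\partial q}=\frac{2(2x-q)}{(q+y)^3},\qquad
\frac{\partial\Phi}{\partial y}=\frac{4x-3q-y}{(q+y)^3}.
\end{equation}
In particular, $M(x,\cdot)$ increases up to its maximum $1/(4x)$ at $y=x$ and decreases afterwards.

\begin{model}[the nine duopolies]
For $n=2$, Model XY is the game in which firm 1 is of type X and firm 2 is of type Y. The games of \cite{LiSu} are BB, BR, LB, LR, LL, AR, AB, AL and AA.
\end{model}

\begin{model}[B$_n$]
All $n$ firms are boundedly rational and move together:
\[
q_i(t+1)=R_i\Big(\sum_{j\ne i}q_j(t)\Big),\qquad i=1,\dots,n.
\]
\end{model}

The third model contains the first two. The types may differ between firms and may change over time.

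\begin{model}[H]
Start from any positive vector $q(0)$. In each period, an arbitrary (possibly empty) set of firms is rational, and these firms satisfy $q_i(t+1)=R_i(\sum_{j\ne i}q_j(t+1))$. For them we put $K_i(t)=1$.

Every other firm $i$ estimates the output of each rival $j$ by some weighted average of the values $q_j(\tau)$, $\pi(t)\le\tau\le t$, where $0\le\pi(t)\le t$. With $y_i(t)$ the sum of these estimates, it produces
\[
q_i(t+1)=(1-K_i(t))\,q_i(t)+K_i(t)\,x_i(t).
\]
Here $K_i(t)\in[0,1]$, and the \emph{target} $x_i(t)$ is either $R_i(y_i(t))$ or $S_i(q_i(t),y_i(t))$. We only require that old information is eventually discarded and that every firm keeps adjusting:
\[
\pi(t)\to\infty,\qquad \sum_tK_i(t)=\infty\quad\text{for every }i.
\]
\end{model}

An equilibrium is \emph{Lyapunov stable} if trajectories that start close enough to it stay in any prescribed neighborhood of it. It is \emph{globally stable} if, in addition, every trajectory with positive initial outputs converges to it. In Model H these requirements refer to all admissible choices of types, speeds and estimates.

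\section{Method Description}

The result that we improve is the following one of Li and Su \cite{LiSu}. Its LL case is due to Bischi, Naimzada and Sbragia \cite{BNS}.

\begin{proposition}\label{prop:old}
Let $n=2$ and $C_i(q)=c_iq^2$. Each of the nine duopolies has exactly one positive equilibrium, which is locally stable for all $c_i>0$ and $K_i\in(0,1)$.
\end{proposition}

Their proof checks the Jury inequalities by symbolic computation, so it only concerns trajectories near the equilibrium. We study instead the range over which a trajectory can oscillate forever. Arguments of this kind are familiar from asynchronous iterations \cite{BT} and adaptive learning \cite{MR}. Stability under arbitrary backward-looking expectations is studied in \cite{KJA} by small-gain conditions. The four steps below adapt these ideas to our setting. The main new ingredient is the sharp analysis of the resulting inequalities in Section~\ref{sec:H}.

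\medskip
Step 1. We find the equilibrium by the share function argument of \cite{SO,CH}. Let $I$ be a nonempty set of firms, and let $Y$ be the fixed total output of the others. Thus $Y>0$ unless $I$ contains all firms. Positive outputs $x_i$, $i\in I$, are mutual best responses exactly when the total $Q=Y+\sum_Ix_i$ and the shares $s_i=x_i/Q$ satisfy
\[
1-s_i=Q\,m_i(s_iQ),\qquad i\in I.
\]
For each $Q>0$ this equation has one root $s_i(Q)\in(0,1)$. The root is continuous in $Q$ and decreases strictly from $1$ to $0$. Hence $Y/Q+\sum_Is_i(Q)=1$ has exactly one solution.

It follows that the outputs of the rational firms in Model H are well defined. It also follows that there is a unique positive Nash equilibrium, which we denote by $q^*$.

\medskip
Step 2. We confine the trajectories. A \emph{box} is a set $\B=\prod_i[l_i,u_i]$ with $0<l_i\le u_i<\infty$. We write
\[
L=\sum_il_i,\qquad U=\sum_iu_i,\qquad a_i=L-l_i,\qquad b_i=U-u_i.
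\]
Let $T(\B)$ be the smallest box whose $i$th side contains $R_i(y)$ and $S_i(q,y)$ for all $q\in[l_i,u_i]$ and $y\in[a_i,b_i]$. The operator $T$ preserves inclusion, and the endpoints of $T(\B)$ depend continuously on those of $\B$. Call $\B$ \emph{invariant} if $T(\B)\subseteq\B$, and \emph{covered} if $\B\subseteq T(\B)$.

A trajectory of Model H that starts in an invariant box stays there, by induction on $t$. The new output of a non-rational firm is a convex combination of two points of its side. Given these outputs, Brouwer's theorem provides mutual best responses of the rational firms inside the box, and by Step 1 there are no others.

The cube $[l,u]^n$ is invariant if $4u\,m_i(u)\ge1$ and $2nu\,m_i(l)\le1$ for all $i$. Indeed, let $q\in[l,u]$ and $y\in[(n-1)l,(n-1)u]$. Then \eqref{eq:Phi} and $y+3q\ge4l$ give
\[
\Phi(u;q,y)\le M(u,y)\le\frac1{4u}\le m_i(u),\qquad
\Phi(l;q,y)\ge\frac1{2(q+y)}\ge m_i(l).
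\]
The case $q=l$ of the second chain gives $M(l,y)\ge m_i(l)$. Taking first $u$ large and then $l$ small, we see that every compact subset of $(0,\infty)^n$ lies in an invariant cube. So every trajectory is bounded, and bounded away from zero.

\medskip
Step 3. We construct two covered boxes. For the first, take a trajectory and let $\B$ have the endpoints $l_i=\liminf q_i(t)$ and $u_i=\limsup q_i(t)$. Let $u_i'$ be the upper endpoint of the $i$th side of $T(\B)$, and fix $\zeta>0$.

Since $\pi(t)\to\infty$ and $R_i,S_i$ are continuous, the target of firm $i$ (its new output, if it is rational) is at most $u_i'+\zeta$ for all large $t$. From then on,
\[
\big(q_i(t+1)-u_i'-\zeta\big)^+\le(1-K_i(t))\big(q_i(t)-u_i'-\zeta\big)^+.
\]
As $\sum_tK_i(t)=\infty$ and $\zeta$ is arbitrary, $u_i\le u_i'$. The lower endpoints are treated in the same way, so $\B$ is covered.

For the second, let $V_\zeta$ be the cube of small radius $\zeta$ centered at $q^*$. The intersection $\B_\zeta$ of all invariant boxes containing $V_\zeta$ is an invariant box. The smallest box $\B'$ containing $V_\zeta\cup T(\B_\zeta)$ lies in $\B_\zeta$. Hence $T(\B')\subseteq T(\B_\zeta)\subseteq\B'$, and so $\B'=\B_\zeta$.

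As $\zeta\downarrow0$, the boxes $\B_\zeta$ decrease to a box $\B_0$. By continuity, $\B_0$ is the smallest box containing $q^*$ and $T(\B_0)$. Since $q^*\in T(\B_0)$, the box $\B_0$ is covered. If $\B_0=\{q^*\}$, then the $\B_\zeta$ are arbitrarily small invariant neighborhoods of $q^*$, and $q^*$ is Lyapunov stable.

\medskip
Step 4. We eliminate the costs. Let $\B$ be covered, fix a firm, and drop its index. Some response of this firm is at least $u$. Since $\Phi(u;q,y)\le M(u,y)$ for $q\le u$, we get
\begin{equation}\label{eq:up}
m(u)\le M(u,y)\quad\text{for some }y\in[a,b].
\end{equation}
Some response is at most $l$, so $m(l)\ge\Phi(l;q,y')$ for some $q\in[l,u]$ and $y'\in[a,b]$. By \eqref{eq:Phi}, the minimum of $\Phi(l;\cdot,y')$ on $[l,u]$ is attained at $q=l$, or else at $q=u$ with $u>2l$. In the first case its value $M(l,y')$ is at least $\min\{M(l,a),M(l,b)\}$. In the second case $\Phi(l;u,\cdot)$ is decreasing. Therefore
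\begin{equation}\label{eq:low}
m(l)\ge\min\{M(l,a),\,M(l,b),\,\Phi(l;u,b)\}.
\end{equation}
If $\B$ is a single point, then \eqref{eq:up} and \eqref{eq:low} are the first order conditions, so that point is $q^*$. In general, put $r=u/l$. Condition \eqref{eq:C} gives $m(u)\ge r^\gamma m(l)$, and hence
\begin{equation}\label{eq:cover}
r^\gamma\min\{M(l,a),\,M(l,b),\,\Phi(l;u,b)\}\le M(u,y)\quad\text{for some }y\in[a,b].
\end{equation}

The four steps establish the following criterion.

\begin{proposition}\label{prop:box}
Under \eqref{eq:C}, every firm satisfies \eqref{eq:cover} in every covered box. If every covered box is a single point, then $q^*$ is globally stable in Model H.
\end{proposition}

\section{Stability Analysis}

\subsection{Model H}\label{sec:H}

In this subsection we assume \eqref{eq:C} with $\gamma=\max\{\sqrt2-1,\,1-4/n\}$. We will use
\begin{equation}\label{eq:gamma}
2/5<\gamma<1,\qquad n(1-\gamma)\le4,\qquad \gamma(2+\gamma)\ge1.
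\end{equation}

The plan is to bound each firm's share of the total width $U-L$ in terms of its market share. The suitable market share is defined through the logarithmic mean
\[
\Lambda(l,u)=\int_0^1l^{1-\theta}u^\theta\,d\theta,
\]
which equals $(u-l)/\ln(u/l)$ when $l<u$. This mean increases in both arguments. By H\"older's inequality it is superadditive, that is, $\sum_i\Lambda(l_i,u_i)\le\Lambda(\sum_il_i,\sum_iu_i)$. For $0\le z\le1/2$ define
\[
N(z)=2z(1-2z)+\gamma+(1-\gamma)z>0,\qquad f(z)=\frac{z(1-2z)}{N(z)}.
\]

\begin{lemma}\label{lem:one}
Let $0<l<u$ and $0<a\le y\le b$. Put $r=u/l$, $L=l+a$ and $U=u+b$, and suppose that
\begin{equation}\label{eq:ord}
r^\gamma\min\{M(l,b),\,\Phi(l;u,b)\}\le M(u,y).
\end{equation}
Let $w=(u-l)/(U-L)$ and $\sigma=\Lambda(l,u)/\Lambda(L,U)$. Then $w<f(z)$ for some $z\in(0,1/2)$ with $z\le\sigma$.
\end{lemma}

\begin{proof}
Replacing $a$ by $y$ does not decrease $w$ and does not increase $\sigma$, so we may assume $y=a$. By homogeneity we may also assume $L+U=2$. Put
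\[
d=u-l,\quad s=\frac{l+u}2,\quad \delta=\frac{u-l}{u+l},\quad
\varepsilon=\frac{b-a}{b+a},\quad \Delta=\frac{U-L}2,\quad v=\Delta-d.
\]
Then $b+l=1+v$ and $a+u=1-v$. Moreover,
\begin{equation}\label{eq:ids}
\Delta=s\delta+(1-s)\varepsilon,\qquad
w=\frac{d}{2\Delta}=\frac{s\delta}\Delta,\qquad
\varepsilon\ge(1-s)\varepsilon=v+\frac d2.
\end{equation}
Write $h=\artanh$. Taking logarithms in \eqref{eq:ord} gives
\begin{equation}\label{eq:log}
\gamma h(\delta)+h(\varepsilon)\le2h(v)+E,\qquad
E=\frac12\ln\max\Big\{1,\frac{M(l,b)}{\Phi(l;u,b)}\Big\}.
\end{equation}
The term $E$ appears because an LMA firm may cut its output below its best response.

\emph{A bound on $E$.} Direct expansion gives
\begin{equation}\label{eq:over}
\frac{M(l,b)}{\Phi(l;u,b)}-1=\frac{d\,\big(bd-2l(b+l)\big)}{(b+l)^2(b+2d)}.
\end{equation}
Suppose that $E>0$, and put $\lambda=d^2/(2(1+v)^2)$. By \eqref{eq:over} we have $d>2l$, that is, $\delta>1/2$. Using $\ln(1+x)\le x$, we also get
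\[
E<\frac{d(d-2l)}{2(1+v)^2}=\Big(2-\frac1\delta\Big)\lambda\le\lambda\delta\le\lambda h(\delta).
\]
Furthermore, $\Phi(l;u,b)=(U+u-2l)/U^2>1/U$, while $M(u,a)\le1/(4u)$. So \eqref{eq:ord} forces $U>4u$. Thus $1+v=U-d>3d$, and $\lambda<1/18$.

If $E=0$, put $\lambda=0$. In both cases the number $\gamma'=\gamma-\lambda$ exceeds $1/3$, and
\begin{equation}\label{eq:log2}
\gamma'h(\delta)+h(\varepsilon)\le2h(v).
\end{equation}
In particular $v>0$.

\emph{A tangent inequality.} For every $c\in[0,1]$,
\begin{equation}\label{eq:tan}
c\,h(\delta)+h(\varepsilon)-2h(v)\ge h'(v)\,(c\delta+\varepsilon-2v)+\frac{v(\varepsilon-v)^2}{(1-v^2)^2}.
\end{equation}
To see this, bound $h(\delta)$ and $h(0)=0$ from below by the tangent of the convex function $h$ at $v$. Bound $h(\varepsilon)$ from below by the second order Taylor polynomial at $v$, which is valid because $\varepsilon>v$ and $h''$ increases. Then add the three bounds with weights $c$, $1-c$ and $1$. Taking $c=\gamma'$ and using \eqref{eq:log2}, we obtain
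\begin{equation}\label{eq:lin}
\gamma'\delta+\varepsilon<2v.
\end{equation}

\emph{The main estimate.} Let $k(x)=h(x)/x=\sum_{j\ge0}x^{2j}/(2j+1)$, which increases on $(0,1)$. The definitions give
\[
\sigma=s\,\frac{k(\Delta)}{k(\delta)},\qquad \frac w\sigma=\frac{h(\delta)}{h(\Delta)}.
\]
Put $z=\min\{s,\sigma\}$. We claim that
\begin{equation}\label{eq:claim}
\frac{\gamma w}z<\frac{2v-\varepsilon}\Delta.
\end{equation}

\emph{Case 1: $\delta\le\Delta$.} Here $z=s$, so the claim reads $\gamma\delta+\varepsilon<2v$. If $E=0$, this is \eqref{eq:lin}.

If $E>0$, then \eqref{eq:ids} gives $\varepsilon\ge\Delta\ge\delta>1/2$, and so $\varepsilon-v\ge d$. By \eqref{eq:log2} we have $2h(v)>h(1/2)$. This means $(1+v)^2>3(1-v)^2$, or equivalently $v/(1-v)^2>1/2$. The last term of \eqref{eq:tan} therefore exceeds $\lambda$, which exceeds $E$. Now \eqref{eq:tan} with $c=\gamma$, together with \eqref{eq:log}, proves the claim.

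\emph{Case 2: $\delta>\Delta$.} Here $z=\sigma$, so the claim reads $\gamma h(\delta)<(2v-\varepsilon)k(\Delta)$. Since $h(\varepsilon)>\varepsilon k(v)$, inequality \eqref{eq:log2} gives $\gamma'h(\delta)<(2v-\varepsilon)k(v)$. It is thus enough to show that
\begin{equation}\label{eq:kk}
\gamma k(v)\le\gamma'k(\Delta).
\end{equation}
This is clear if $E=0$, so let $E>0$. From \eqref{eq:lin}, \eqref{eq:ids} and $\gamma'>1/3$ we get $v>\delta/3+d/2$. As $\delta>1/2$, this yields $v>1/6$. As $\delta>\Delta=v+d$, it also yields $v>5d/4$. Consequently,
\[
\gamma'\,\frac{\Delta^2-v^2}3=\gamma'\,\frac{d(2v+d)}3>\frac7{18}d^2>\frac{18}{49}d^2>\lambda.
\]
The power series of $k$ gives
\[
k(\Delta)-k(v)\ge(\Delta^2-v^2)\sum_{j\ge1}\frac{j\,v^{2j-2}}{2j+1}\ge\frac{\Delta^2-v^2}3\,k(v).
\]
Hence $\gamma'k(\Delta)\ge(\gamma'+\lambda)k(v)$, which is \eqref{eq:kk}.

\emph{Conclusion.} By \eqref{eq:ids}, $v/\Delta=1-2w$ and $\varepsilon/\Delta=(1-w)/(1-s)\ge(1-w)/(1-z)$. So \eqref{eq:claim} implies
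\[
\frac{\gamma w}z+2w<(1-w)\Big(2-\frac1{1-z}\Big).
\]
Since $0<w\le1$, this forces $z<1/2$. Multiplying by $z(1-z)$ and rearranging gives $wN(z)<z(1-2z)$.
\end{proof}

\begin{lemma}\label{lem:f}
On $[0,1/2]$ the function $f$ is concave, and
\[
f(z)\le g(z):=\frac z{\gamma+(3+\gamma)z}.
\]
With $\nu=\max\{n,6\}$, we have $\nu f(z)\le1$ for $0\le z\le1/\nu$.
\end{lemma}

\begin{proof}
The quadratic $N$ has roots $z_-<0$ and $z_+>1/2$. At either root, $\gamma+(1-\gamma)z=2z(2z-1)>0$. Hence
\[
f(z)=\frac12-\frac{\gamma+(1-\gamma)z}{2N(z)}=\frac12-\frac{A_-}{z-z_-}-\frac{A_+}{z_+-z}
\]
with $A_\pm>0$, which proves concavity. The bound $f\le g$ follows from
\[
N(z)-(1-2z)\big(\gamma+(3+\gamma)z\big)=2(1+\gamma)z^2.
\]
Finally, $N(z)$ increases with $\gamma$, and $\gamma\ge1-4/\nu$. Therefore
\[
N(z)-\nu z(1-2z)\ge(1-\nu z)\Big(1-\frac4\nu-\Big(2-\frac4\nu\Big)z\Big).
\]
For $z\le1/\nu$ the last factor is at least $1-6/\nu+4/\nu^2>0$.
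\end{proof}

Now suppose that some covered box is not a point, so that $U>L$. Put
\[
w_i=\frac{u_i-l_i}{U-L},\qquad \sigma_i=\frac{\Lambda(l_i,u_i)}{\Lambda(L,U)}.
\]
Then $\sum_iw_i=1$ and $\sum_i\sigma_i\le1$.

Call firm $i$ \emph{ordinary} if $l_i=u_i$, or if it satisfies \eqref{eq:ord} for some $y\in[a_i,b_i]$. By Lemma~\ref{lem:one}, an ordinary firm has a number $z_i\in[0,1/2)$ with $z_i\le\sigma_i$ and $w_i\le f(z_i)$. The last inequality is strict if $l_i<u_i$, and we take $z_i=0$ if $l_i=u_i$.

If firm $i$ is not ordinary, then the minimum in \eqref{eq:cover} equals $M(l_i,a_i)$ and is smaller than $M(l_i,b_i)$. This requires $a_i<l_i$, that is, $l_i>L/2$. So at most one firm is not ordinary, and there are two cases.

\emph{All firms are ordinary.} Extend $z_1,\dots,z_n$ by zeros to a list of length $\nu$. Its mean $\bar z$ is at most $1/\nu$. Lemma~\ref{lem:f} gives the contradiction
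\[
1=\sum_iw_i<\sum_if(z_i)\le\nu f(\bar z)\le1.
\]

\emph{Exactly one firm, say firm 1, is not ordinary.} Put $r=u_1/l_1>1$ and $\rho=y/a_1$, where $y$ comes from \eqref{eq:cover}. That inequality becomes
\[
r^\gamma\le\rho\,\Big(\frac{l_1+a_1}{rl_1+\rho a_1}\Big)^2\le\frac{\rho}{\min\{r,\rho\}^2}.
\]
If $\rho\le r$, the right side is $1/\rho\le1$, which is impossible. Hence $r^{2+\gamma}\le\rho$ and $\rho>r$. The second inequality in the display is then strict, and we obtain
\begin{equation}\label{eq:big}
(2+\gamma)\ln r<\ln(b_1/a_1).
\end{equation}

We next bound the joint oscillation of the other firms. Let $\bar w=1-w_1$ and $\bar\sigma=\Lambda(a_1,b_1)/\Lambda(L,U)$. Superadditivity gives $\sum_{i\ge2}\sigma_i\le\bar\sigma\le1-\sigma_1$. The function $g$ is increasing and concave on $[0,\infty)$, and $3+\gamma\ge(n-1)(1-\gamma)$ by \eqref{eq:gamma}. Therefore
\[
\bar w\le\sum_{i\ge2}g(\sigma_i)\le(n-1)\,g\Big(\frac{\bar\sigma}{n-1}\Big)\le\frac{\bar\sigma}{\gamma+(1-\gamma)\bar\sigma}.
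\]
This rearranges to $\gamma\bar w(1-\bar\sigma)\le\bar\sigma w_1$, which implies $\gamma\bar w/\bar\sigma\le w_1/\sigma_1$. Multiplying by $\ln(U/L)$ gives
\begin{equation}\label{eq:small}
\gamma\ln(b_1/a_1)\le\ln r.
\end{equation}
Together, \eqref{eq:big} and \eqref{eq:small} yield $\gamma(2+\gamma)<1$, contrary to \eqref{eq:gamma}.

Every covered box is thus a point. By Proposition~\ref{prop:box}, we have proved the main result.

\begin{theorem}\label{thm:main}
Let $n\ge2$ and $\beta_n=\max\{\sqrt2,\,2-4/n\}$. Suppose that $C_i'(q)/q^{\beta_n-1}$ is nondecreasing for every $i$. Then the unique positive equilibrium is globally stable in Model H.
\end{theorem}

Since $\beta_n<2$, quadratic costs are covered for every $n$. The case $n=2$ makes all nine statements of Proposition~\ref{prop:old} global. Local results for some larger markets with a common quadratic cost were obtained by Li \cite{Li}. The stabilizing role of increasing marginal costs goes back to Fisher \cite{Fisher}.

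The closest global results come from the literature on Tullock contests, which have the same payoffs. For heterogeneous convex costs, Elkind, Ghosh and Goldberg \cite{EGG} proved convergence of best response dynamics in continuous time, and in discrete time with sufficiently small steps. Ghosh \cite{Ghosh26} extended the continuous-time result to constant player-specific speeds. Those results allow linear costs, for which full steps can cycle \cite{GG}. Theorem~\ref{thm:main} needs more convexity, and it allows full steps, simultaneous moves, delays and LMA players.

\subsection{Model B$_n$}

We now show that $\beta_n$ cannot be lowered. Let $C_i(q)=c_iq^\beta$ and $\gamma=\beta-1>0$. Any positive vector $(s_1,\dots,s_n)$ with sum $1$ is the equilibrium for the coefficients $c_i=(1-s_i)/(\beta s_i^\gamma)$.

Differentiating $\ln y-2\ln(x+y)=\ln(\beta c_i)+\gamma\ln x$ shows that a firm with equilibrium share $s$ has a best response of elasticity
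\[
\eta(s)=\frac{2s-1}{\gamma+2s}.
\]
In the coordinates $\ln q_i$, the Jacobian at the equilibrium therefore has zero diagonal and the entries $\eta(s_i)s_j/(1-s_i)$ for $j\ne i$. Recall that a fixed point of a smooth map is not Lyapunov stable if its Jacobian has an eigenvalue of modulus greater than $1$.

If all shares are equal, then $(1,\dots,1)$ is an eigenvector with eigenvalue
\begin{equation}\label{eq:flip}
\eta(1/n)=-\frac{n-2}{n\gamma+2}.
\end{equation}
This number is less than $-1$ exactly when $\beta<2-4/n$.

Next take $s_2=\dots=s_n=s$ and $s_1=1-(n-1)s$. The vectors whose last $n-1$ coordinates coincide form an invariant plane. On it, as $s\to0$, the Jacobian satisfies
\begin{equation}\label{eq:J0}
\begin{bmatrix}0&\eta(s_1)\\[3pt]\dfrac{s_1\eta(s)}{1-s}&\dfrac{(n-2)s\,\eta(s)}{1-s}\end{bmatrix}
\longrightarrow
J_0=\begin{bmatrix}0&\dfrac1{\gamma+2}\\[8pt]-\dfrac1\gamma&0\end{bmatrix}.
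\end{equation}
The determinant of $J_0$ is $1/(\beta^2-1)$, which exceeds $1$ when $\beta<\sqrt2$. In that case the equilibrium is unstable for small $s$. These two examples and Theorem~\ref{thm:main} give the following equivalence.

\begin{theorem}\label{thm:sharp}
Let $n\ge2$ and $C_i(q)=c_iq^\beta$ with $\beta>1$. The following are equivalent.
\begin{enumerate}
\item[(a)] $\beta\ge\max\{\sqrt2,\,2-4/n\}$.
\item[(b)] For all $c_1,\dots,c_n>0$, the equilibrium is Lyapunov stable in Model B$_n$.
\item[(c)] For all $c_1,\dots,c_n>0$, the equilibrium is globally stable in Model H.
\end{enumerate}
\end{theorem}

For $n\le6$ the threshold is $\sqrt2$, and the critical markets have one very large firm. For $n\ge7$ it is $2-4/n$, and the critical market is symmetric.

\subsection{Model H with identical costs}

Suppose that all firms have the same cost function, and that \eqref{eq:C} holds with $\gamma>0$ and $\gamma\ge1-4/n$. For $n\ge7$ Theorem~\ref{thm:main} applies, so let $n\le6$.

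Assume that a covered box is not a point. Permuting its coordinates gives other covered boxes. The smallest box containing all of them is a cube $[l,u]^n$ with $r=u/l>1$. This cube is covered, because $T$ preserves inclusion. Here $a=(n-1)l\ge l$ and $b=(n-1)u$, so $M(l,a)\ge M(l,b)$.

Suppose first that $\Phi(l;u,b)<M(l,b)$. The identity \eqref{eq:over} gives $r>3$. Using $M(u,y)\le1/(4u)$ in \eqref{eq:cover}, we find
\[
3^\gamma<r^\gamma\le\frac{n^2}{4(n+1-2/r)}<\frac{3n^2}{4(3n+1)}.
\]
The last number is below $1$ for $n\le4$. It equals $75/64<3^{1/5}$ for $n=5$, and $27/19<3^{1/3}$ for $n=6$. Each case contradicts the assumption on $\gamma$.

Otherwise \eqref{eq:cover} says that $r^\gamma\le G(r)$, where $G(r)=\max_{a\le y\le b}M(u,y)/M(l,b)$. If $1<r\le n-1$, then $n\ge3$ and the maximum is attained at $y=a$. With $\Delta=(r-1)/(r+1)$, strict convexity of $h=\artanh$ on $[0,1)$ gives
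\[
\ln G(r)=4h\big((1-2/n)\Delta\big)-2h(\Delta)<(1-4/n)\ln r\le\gamma\ln r.
\]
If $r\ge n-1$, the maximum is attained at $y=u$. Then $G(r)=(n-1+1/r)^2/(4(n-1))$, which decreases in $r$. So for $r>n-1$ we have $G(r)<G(n-1)\le(n-1)^\gamma<r^\gamma$, where for $n=2$ we use $G(1)=1$. Thus $G(r)<r^\gamma$ for every $r>1$, again a contradiction.

Proposition~\ref{prop:box} and the eigenvalue \eqref{eq:flip} now give the following result.

\begin{theorem}
Suppose that all firms have the same cost function, satisfying \eqref{eq:C} with $\gamma>0$ and $\gamma\ge1-4/n$. Then the equilibrium is globally stable in Model H. For a common cost $cq^\beta$ with $c>0$ and $\beta>1$, it is globally stable in Model H if and only if $\beta\ge2-4/n$.
\end{theorem}

For identical linear costs, it is known that local stability of Model B$_n$ is lost beyond four firms \cite{AA}. This agrees with the limiting case $\beta=1$ of our condition. Ghosh \cite{Ghosh23} proved convergence results for identical convex costs when the firms best respond one at a time.

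\subsection{Models BB, BR, LB, LR, AR, AB, AL and AA}

Let $n=2$, $C_i(q)=c_iq^\beta$ and $\gamma=\beta-1>0$. At an equilibrium where an LMA firm has share $s$, implicit differentiation gives
\[
\frac{\partial\ln S_i}{\partial\ln q}=\frac{2s^2}{\gamma(1-s)+2s},\qquad
\frac{\partial\ln S_i}{\partial\ln y}=\frac{(1-s)(2s-1)}{\gamma(1-s)+2s}.
\]
As $s\to0$ these tend to $0$ and $-1/\gamma$, the same limits as for a boundedly rational firm. For an adaptive firm the two elasticities are $1-K_i$ and $K_i\eta(s)$.

Let the share of one firm tend to $0$, choosing the LMA firm if there is one, and let the speeds of all adaptive firms tend to $1$. In Models BB, LB, AB, AL and AA, the Jacobian tends to the matrix $J_0$ of \eqref{eq:J0}, up to the order of the firms. In Models BR, LR and AR, the curve $q_2=R_2(q_1)$ is invariant, and the multiplier along it tends to $-1/(\beta^2-1)$. So each of these models is unstable for some parameters when $\beta<\sqrt2$. Theorem~\ref{thm:main} supplies the converse.

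\begin{theorem}
Let $C_i(q)=c_iq^\beta$ with $\beta>1$, and fix one of Models BB, BR, LB, LR, AR, AB, AL and AA. Its equilibrium is globally stable for all $c_i>0$ and $K_i\in(0,1)$ if and only if $\beta\ge\sqrt2$.
\end{theorem}

Instability under very unequal linear costs was found by Puu \cite{Puu} for BB, and by Cavalli and Naimzada \cite{CN} for BR, LB and LR. The theorem identifies the exponent at which this effect disappears.

\subsection{Model LL}

The remaining duopoly needs no threshold. Assume \eqref{eq:C} for some $\gamma>0$. Measure output in units of the equilibrium total $Q^*$, which replaces $m_i(q)$ by $Q^*m_i(Q^*q)$. Then $q^*=(s_1,s_2)$ with $s_1+s_2=1$ and $m_i(s_i)=1-s_i$. Label the firms so that $\kappa=s_1-s_2\in[0,1)$.

Write $\xi_i=q_i-s_i$ and $X=\xi_1+\xi_2=Q-1$, and mark values in the next period by a hat. Define
\[
g_0(X)=\tfrac12X(1-X),\qquad g_1(X)=X(\kappa-s_2X),\qquad g_2(X)=-X(\kappa+s_1X).
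\]
The LMA rule $2\hat q_i+Q^2m_i(\hat q_i)=Q+q_i$ becomes
\[
2\hat\xi_i+Q^2\big(m_i(\hat q_i)-m_i(s_i)\big)=\xi_i+g_i(X).
\]
The two terms on the left have the same sign. So $\hat\xi_i$ lies between $0$ and $v_i=(\xi_i+g_i(X))/2$. Since $v_1+v_2=g_0(X)$, it follows that
\begin{equation}\label{eq:hull}
\min\{0,v_1,v_2,g_0(X)\}\le\hat X\le\max\{0,v_1,v_2,g_0(X)\}.
\end{equation}
If $0<\zeta<1-\kappa$ and $|X|\le\zeta$, then $|g_j(X)|\le\zeta$ for $j=0,1,2$. Hence the neighborhood $\max\{|\xi_1|,|\xi_2|,|X|\}\le\zeta$ is mapped into itself. This proves Lyapunov stability.

Now take any trajectory, and put
\[
A=\max\{0,\limsup X\},\qquad D=\max\{0,-\liminf X\},\qquad J=[-D,A].
\]
By Step 2, the $\xi_i$ are bounded and $D<1$. For $i=1,2$ we have $\limsup\xi_i^+\le\frac12(\limsup\xi_i^++\max_Jg_i)$, and the corresponding inequality holds for the negative parts. So all limit points of $\xi_i$, and hence of $v_i$, lie in the interval $g_i(J)$. By \eqref{eq:hull},
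\begin{equation}\label{eq:AD}
A\le\max_{j=0,1,2}\ \max_Jg_j,\qquad D\le\max_{j=0,1,2}\ \max_J(-g_j).
\end{equation}

If $A>0$, then $g_0<A$ and $g_1<A$ on $J$, while $g_2\le0$ on $[0,A]$. Hence $A\le g_2(-x)=x(\kappa-s_1x)$ for some $x\in[0,D]$. If $A=0$, the same holds with $x=0$. In both cases,
\[
A\le x\le D,\qquad A(\kappa+s_1A)\le x(\kappa-s_1x)(\kappa+s_1x)\le\kappa^2D.
\]

Suppose that $D>0$. On $[0,A]$ we have $-g_0\le0$ and $-g_1\le-g_2\le\kappa^2D$. On $[-D,0]$ we have $-g_0\le D(1+D)/2$, and both $-g_1$ and $-g_2$ are at most $s_1D$. All these bounds are less than $D$, contrary to \eqref{eq:AD}. Thus $A=D=0$. Then $g_i(J)=\{0\}$, and so $\xi_i\to0$. This proves the last result.

\begin{theorem}
If \eqref{eq:C} holds for some $\gamma>0$, then the equilibrium of Model LL is globally stable. This includes all costs $C_i(q)=c_iq^{\beta_i}$ with $c_i>0$ and $\beta_i>1$.
\end{theorem}

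For this model, local stability under linear and quadratic costs was established in \cite{BNS}. Global stability under constant marginal costs was studied by Naimzada and Tramontana \cite{NT}.

\end{document}
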